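\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hA}{\widehat A}
\newcommand{\cF}{\mathcal{F}}

\title{Smoothed Analysis of Softmax Policy Gradient Methods:\\ From Doubly Exponential to Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wei, Chi and Chen showed that the softmax policy gradient (PG) method can need doubly exponentially many iterations on a tabular Markov decision process (MDP). Their example has exactly tuned rewards, and their algorithm has a constant stepsize. We study what happens when these two features are removed. Our main result is that normalized softmax PG, run on a stochastic approximation of rewards observed with Gaussian noise, finds an $\varepsilon$-optimal policy of \emph{every} discounted MDP within
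\[
\mathrm{poly}\Big(|\mathcal S|,\,|\mathcal A|,\,\frac1{1-\gamma},\,\frac1\varepsilon,\,\frac1\sigma\Big)\ \text{iterations},
\]
where $\sigma$ is the noise level. It needs no regularization, projection or preconditioning. For constant stepsizes, we prove that a single random perturbation of the rewards makes the running time singly exponential. A lower bound, valid for adaptive stepsizes and adversarial perturbations, shows that neither noise nor normalization gives polynomial time on its own. Both upper bounds rest on one observation: as long as no logit falls far below its balanced level, softmax PG emulates value iteration.
\end{abstract}

\tableofcontents

\section{Introduction}

Gradient ascent on the logits of a softmax policy is the basic algorithm of policy optimization. On a tabular MDP with an exploratory initial distribution it converges to an optimal policy \citep{agarwal}, and its error decays like $1/t$ \citep{mei20}. The constant in this rate depends on the smallest probability that the algorithm ever assigns to an optimal action. \citet{li} proved that this dependence is real. With $S$ states and effective horizon $H=1/(1-\gamma)$, reaching constant accuracy can take $S^{2^{\Omega(H)}}$ iterations.

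The familiar ways around this lower bound change the direction of the update. One can precondition the gradient or add a barrier \citep{agarwal}, or replace the softmax map \citep{labbi}. It is therefore tempting to conclude that the plain softmax gradient points the wrong way. However, the lower bound covers only constant stepsizes, and \citet{li} left adaptive ones open. It also relies on two actions whose values agree to doubly exponential precision, which estimated rewards would not do. The simplex method faced a similar objection to its hard instances, and smoothed analysis settled it \citep{st}. This suggests the following question.
\begin{center}
\emph{When rewards are slightly noisy, can one find a near-optimal policy of every MDP\\ in polynomial time by taking short steps along the plain softmax gradient?}
\end{center}

\subsection{Main results}

The answer depends on how the step length is chosen.
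\begin{center}
\emph{Softmax PG runs in polynomial time if its steps are normalized and its rewards are\\ estimated from noisy observations. With only one of these, it can take exponential time.}
\end{center}
Throughout, the MDP has $S$ states, at most $k\ge2$ actions per state, and rewards $r(s,a)\in[-1,1]$. The initial policy and the initial state distribution are uniform. The algorithm is
\begin{equation}\label{eq:pg}
\theta^{(t+1)}=\theta^{(t)}+\eta_t\,g^{(t)},\qquad \theta^{(0)}=0,
\end{equation}
where $\eta_t\ge0$ is a scalar and $g^{(t)}$ is the exact softmax policy gradient for a reward vector $r_t$. We write $V^{(t)}$ for the value of the $t$-th policy under the true reward $r$, and $V^\star$ for the optimal value. Section~\ref{sec:back} gives the definitions.

\emph{Normalized PG} \citep{mei21} takes $\eta_t=\eta/\|g^{(t)}\|_2$. In the \emph{estimated-reward model}, the learner observes each reward once per iteration with Gaussian noise, and keeps the Robbins--Monro estimate
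\begin{equation}\label{eq:est}
r_t=(1-\beta_t)\,r_{t-1}+\beta_t\,(r+\sigma\xi_t),\qquad \beta_t=(t+1)^{-3/4}.
\end{equation}
Here $\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors, and $r_0=r+\sigma\xi_0$.

\begin{theorem}[Polynomial time]\label{thm:poly}
There is a universal constant $C$ such that the following holds for every MDP and all $\varepsilon,\delta,\eta,\sigma\in(0,1]$. With probability at least $1-\delta$, normalized PG with the estimates \eqref{eq:est} satisfies
\[
\|V^\star-V^{(t)}\|_\infty\le\varepsilon\qquad\text{for all }\ t\ge C\Big(\frac{kSH}{\varepsilon\delta\eta\sigma}\Big)^{70}.
\]
\end{theorem}

The second result concerns the unmodified algorithm in the classical model of smoothed analysis, where the instance is perturbed once.

\begin{theorem}[Smoothed complexity of constant stepsizes]\label{thm:static}
There is a universal constant $C$ such that the following holds for all $\varepsilon,\delta,\sigma\in(0,1]$. Fix any transition kernel. Let the rewards $r(s,a)\in[-1,1]$ be independent, with densities bounded by $1/\sigma$. Take $r_t=r$ and $\eta_t=\eta\in(0,(1-\gamma)^2/5]$. With probability at least $1-\delta$, we have $\|V^\star-V^{(t)}\|_\infty\le\varepsilon$ for all
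\[
t\ge\frac1\eta\exp\Big(Ck^2H\log\frac{6H}{\varepsilon}\cdot\Big(S\log k+\log\frac{H}{\sigma\delta\varepsilon}\Big)\Big).
\]
\end{theorem}

The third result shows that both ingredients of Theorem~\ref{thm:poly} are needed.

\begin{theorem}[A robust lower bound]\label{thm:lower}
There is a universal constant $c>0$ such that, for every sufficiently large $H$, some MDP with $k=3$ and $S\le H^{101}$ has the following property. Let $0\le\sigma\le H^{-13}$. Run \eqref{eq:pg} with any stepsizes and any reward vectors that satisfy
\[
\|r_t-r\|_\infty\le\sigma,\qquad \|\theta^{(t+1)}-\theta^{(t)}\|_\infty\le(1-\gamma)^2\qquad\text{for all }t.
\]
If $\frac1S\sum_s\big[V^\star(s)-V^{(t)}(s)\big]\le0.08$, then
\[
\sum_{i<t}\eta_i\ge e^{\Gamma}\quad\text{and}\quad t\ge\Gamma,\qquad\text{where }\ \Gamma=\min\big\{cH\log(1/\sigma),\,2^{cH}\big\}.
\]
\end{theorem}

\begin{remark}[Normalization alone]
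Take $\sigma=0$. With exact rewards and any $\eta\le(1-\gamma)^2$, normalized PG needs $2^{cH}$ iterations. So the same algorithm is exponentially faster on this MDP when it has to estimate the rewards.
\end{remark}

\begin{remark}[Noise alone]\label{rem:noise}
On this MDP, every constant stepsize $\eta\le(1-\gamma)^2/5$ meets the step-length condition (Lemma~\ref{lem:mdp}). Such a stepsize needs $e^\Gamma/\eta$ iterations under every perturbation of size $\sigma$. Measuring the error under the perturbed rewards changes it by at most $2H\sigma$. For three actions and constant accuracy, the exponent of $1/\sigma$ in Theorem~\ref{thm:static} is therefore optimal up to a factor $O(\log H)$, until $\sigma$ becomes doubly exponentially small. The lower bound also applies to \eqref{eq:est} at an inverse-polynomial noise level, because $\E\sup_t\|r_t-r\|_\infty\le13kS\sigma$ there (Appendix~\ref{app:noise}).
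\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:poly} is a qualitative statement, and we have not optimized its exponent. As in \citet{li}, gradients use the true transition kernel. A learner who knows $r$ can simulate \eqref{eq:est}, so the theorem also gives a randomized algorithm for the noiseless problem. It does not cover normalized PG under a one-time perturbation.
\end{remark}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
stepsize & rewards & iterations & reference\\
\midrule
constant & exact & at least $S^{2^{\Omega(H)}}$ & \citet{li}\\
normalized & exact & at most $\mathrm{poly}(S,H,\mathcal C)$ & \citet{mei21}\\
\midrule
constant & perturbed once & at most $(k^SH/\sigma)^{O(k^2H\log(2H))}$ & Theorem~\ref{thm:static}\\
constant & perturbed arbitrarily & at least $(1/\sigma)^{\Omega(H)}$ & Theorem~\ref{thm:lower}\\
normalized & exact & at least $2^{\Omega(H)}$ & Theorem~\ref{thm:lower}\\
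normalized & estimated & at most $\mathrm{poly}(S,k,H,1/\sigma)$ & Theorem~\ref{thm:poly}\\
\bottomrule
\end{tabular}
\caption{Iterations needed by softmax PG to reach constant accuracy, with the dependence on $\eta$ and $\delta$ omitted. The bound $(1/\sigma)^{\Omega(H)}$ is stated for small inverse-polynomial $\sigma$. The quantity $1/\mathcal C$ is the smallest probability of an optimal action along the trajectory.}\label{tab}
\end{table}

\paragraph{Comparisons with prior results.}
Table~\ref{tab} places the theorems beside the closest earlier work. \citet{mei21} proved linear convergence of normalized PG, and \citet{liu} did so for another adaptive stepsize. Both rates depend on the smallest probability of optimal actions along the trajectory, and neither paper bounds this probability polynomially. Theorems~\ref{thm:poly} and~\ref{thm:static} contain no trajectory-dependent quantity. When $S=\mathrm{poly}(H)$, Theorem~\ref{thm:static} replaces the $2^{2^{\Omega(H)}}$ of \citet{li} by $2^{\mathrm{poly}(H)}$, even for exponentially small $\sigma$. The construction for Theorem~\ref{thm:lower} simplifies theirs. The chain of three-action states, the near-tie, and the buffer and booster states are their ideas. The analysis is different, so that it can tolerate perturbations and adaptive stepsizes.

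\paragraph{Crux of the analysis.}
We do not try to keep optimal actions at an inverse-polynomial probability. Instead we compare the smallest logit with the \emph{margin}, which is the smallest lead of a state's top logit over its runner-up. A sharp enough comparison shows that each polynomial increase of the margin performs one step of value iteration. Noise supplies the comparison. It also makes the ranking of the actions change rarely, which lets normalized steps increase the margin quickly.

\subsection{Other related works}

\paragraph{Modified policy gradient methods.}
Polynomial guarantees are known for natural PG and log-barrier regularization \citep{agarwal}, and for other parameterizations with matching regularizers \citep{labbi}. \citet{klein} avoid the trajectory-dependent constant in finite-horizon problems by training one time step after another. \citet{fat} analyze normalized stochastic PG when the Fisher information is uniformly nondegenerate, which fails for tabular softmax policies.

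\paragraph{Smoothed analysis.}
\citet{cy} proved superpolynomial smoothed lower bounds for policy iteration. \citet{ls} and \citet{acl} give smoothed analyses for deterministic discounted and mean-payoff games. The union bound in the proof of Lemma~\ref{lem:count} is a standard device of this area.

\paragraph{Noise in first-order and online methods.}
Gradient descent can take exponential time to pass saddle points \citep{du}, and noise or normalization can help \citep{jin,levy}. These results yield approximately second-order stationary points. For the softmax objective, every policy close enough to a deterministic one is such a point, however poor its value. \citet{dln} used random-walk perturbations to make the leader in online learning change rarely. Lemma~\ref{lem:rank} carries that idea to Q-values that react to the perturbation, through a discrete form of Tanaka's formula.

\subsection{Paper organization}

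Section~\ref{sec:back} fixes notation and Section~\ref{sec:mdp} builds the MDP for Theorem~\ref{thm:lower}. Section~\ref{sec:analysis} derives the three theorems from a sequence of lemmas, which are proved in the appendix. Section~\ref{sec:disc} lists open problems.

\section{Background}\label{sec:back}

Put $m=kS$. We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$.

\paragraph{Discounted MDPs.}
State $s$ has $k_s\le k$ actions, and we assume that some state has at least two. The transition kernel is $P$ and the discount factor is $\gamma\in(0,1)$. For a policy $\pi$ and a reward vector $r'$, let
\[
V^\pi_{r'}(s)=\E\Big[\sum_{i\ge0}\gamma^ir'(s^i,a^i)\,\Big|\,s^0=s\Big],\qquad
Q^\pi_{r'}(s,a)=r'(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi_{r'}(s').
\]
The advantage is $A^\pi_{r'}(s,a)=Q^\pi_{r'}(s,a)-V^\pi_{r'}(s)$. We omit the subscript when $r'=r$. If $P_{\pi'}$ is the state transition matrix of $\pi'$, the Bellman equations give the performance difference identity
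\begin{equation}\label{eq:pd}
V^{\pi'}_{r'}-V^{\pi}_{r'}=(I-\gamma P_{\pi'})^{-1}b,\qquad b(s)=\sum_a\pi'(a|s)A^\pi_{r'}(s,a).
\end{equation}

\paragraph{Softmax policy gradient.}
The $t$-th policy is
\[
\pi^{(t)}(a|s)=\frac{e^{\theta^{(t)}(s,a)}}{Z^{(t)}(s)},\qquad Z^{(t)}(s)=\sum_a e^{\theta^{(t)}(s,a)}.
\]
Its value, Q-function and advantage are written $V^{(t)},Q^{(t)},A^{(t)}$ under $r$, and $\hV^{(t)},\hQ^{(t)},\hA^{(t)}$ under $r_t$. Let $D^{(t)}(s)=\sum_i\gamma^i\PP(s^i=s)$ under $\pi^{(t)}$ with $s^0$ uniform, so that $1/S\le D^{(t)}(s)\le H$. The gradient of the average value is \citep{agarwal}
\begin{equation}\label{eq:grad}
g^{(t)}(s,a)=D^{(t)}(s)\,\pi^{(t)}(a|s)\,\hA^{(t)}(s,a).
\end{equation}
We abbreviate the step $\eta_tg^{(t)}$ by $\Delta\theta^{(t)}$.

\section{Construction of a hard MDP}\label{sec:mdp}

Let $H$ be large, and set
\[
n=\lfloor H/250\rfloor,\qquad q=\frac1{50n},\qquad M=n^{100}.
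\]
The states, transitions and rewards are as follows.
\begin{itemize}
\item \emph{Absorbing state $0$.} It has one action, with reward $0$.
\item \emph{$M$ buffer states.} Each has two actions, with rewards $1/2$ and $-1/2$, and both lead to $0$. The symbol $s_0$ stands for a uniformly random buffer state, and $V(s_0)$ for the average value of the buffer states.
\item \emph{Gates $f_1,\dots,f_n$.} At $f_h$, action $a_0$ has reward $0$ and leads to $0$. Action $a_1$ has reward $-4q$ and leads to $s_{h-1}$.
\item \emph{Primary states $s_1,\dots,s_n$.} At $s_h$, action $a_0$ has reward $0$ and leads to $0$. Action $a_1$ has reward $-q$ and leads to $f_h$. Action $a_2$ has reward $0$, and leads to $f_h$ with probability $q$ and to $0$ otherwise.
\item \emph{Boosters.} Each gate and each primary state has $M$ boosters. A booster has one action, with reward $0$, which leads to that state.
\end{itemize}
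Thus $S=(2n+1)(M+1)\le H^{101}$. While $s_{h-1}$ has low value, the gate $f_h$ closes and its value tends to zero. Actions $a_0$ and $a_2$ are then nearly tied at $s_h$, and $a_1$ looks worse than both.

\begin{lemma}\label{lem:mdp}
In this MDP, all Q-values of all policies lie in $[-0.6,0.5]$, and $V^\star(s_h)\ge0.39$. Gates and primary states have $1/(3n)\le D^{(t)}\le1$, and buffer states have $D^{(t)}\le2/M$. If $\|r_t-r\|_\infty\le H^{-13}$, then $|\hA^{(t)}|\le2$ and $\|g^{(t)}\|_\infty\le2$.
\end{lemma}

\section{Analysis: proof outline}\label{sec:analysis}

\subsection{Preparation: margins, inverse weights and constants}

At each state, call one action with the largest logit the \emph{leader}. The \emph{margin} $\ell_t\ge0$ is the difference between the two largest logits of a state, minimized over states with $k_s\ge2$. A state attaining the minimum is \emph{critical}. Every non-leader has probability at most $e^{-\ell_t}$. The top two actions of a critical state each have probability at least $e^{-\ell_t}/k$.

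The dynamics are nearly linear in the \emph{inverse weights} $y^{(t)}$. Define these, and a local stepsize, by
\[
y^{(t)}(s,a)=e^{-\theta^{(t)}(s,a)},\qquad \alpha_t(s)=\frac{\eta_tD^{(t)}(s)}{Z^{(t)}(s)}.
\]

\begin{lemma}\label{lem:basic}
The following hold for any $\eta_t\ge0$ and any $r_t$.
\begin{itemize}
\item[(i)] $\sum_a\theta^{(t)}(s,a)=0$ and $Z^{(t)}(s)\ge\max\{k_s,\,e^{(1-1/k_s)\ell_t}\}$.
\item[(ii)] $V^{\pi^{(t+1)}}_{r_t}\ge\hV^{(t)}$ and $Q^{\pi^{(t+1)}}_{r_t}\ge\hQ^{(t)}$ entrywise.
\item[(iii)] If $\|\Delta\theta^{(t)}\|_\infty\le1$, then at every pair $(s,a)$,
\begin{gather}
0\le y^{(t+1)}-y^{(t)}+\alpha_t\hA^{(t)}\le\alpha_t\,|\hA^{(t)}|\,|\Delta\theta^{(t)}|,\label{eq:y}\\
y^{(t+1)}-y^{(t)}\le2\alpha_t\max\{-\hA^{(t)},0\}\le4H^2\|r_t\|_\infty\,\eta_t\,e^{-(1-1/k_s)\ell_t}.\label{eq:grow}
\end{gather}
\end{itemize}
\end{lemma}
Part (ii), monotone improvement for arbitrary stepsizes, appears in \citet{liu}.

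Given the accuracy $\varepsilon$ and a number $\lambda\ge0$ that is chosen separately for each theorem, set
\begin{equation}\label{eq:const}
\omega=\frac{\varepsilon}{12H},\qquad J=\Big\lceil H\log\frac{6H}\varepsilon\Big\rceil,\qquad G=k^2\lambda+\log\frac{4kH}{\omega}.
\end{equation}
A run is \emph{stable after $t_0$} if, for all $t_0\le t\le t'$,
\begin{equation}\label{eq:stable}
\|r_t-r\|_\infty\le\omega/H,\qquad \hV^{(t')}\ge\hV^{(t)}-\omega,\qquad \hQ^{(t')}\ge\hQ^{(t)}-\omega.
\end{equation}

\subsection{A high-level picture}

The logits of a state sum to zero. If all non-leaders trail the leader by $\ell$, each of them therefore sits at $-\ell/k_s$. We call this the balanced level. A long tie between two leading actions pushes a third action far below this level, and that is the source of the doubly exponential lower bound.

Suppose instead that no logit falls much below the balanced level. Then the margin can grow only if \emph{every} non-leader goes down. An action with positive advantage does not go down. So by the time the margin has grown, that action has become the leader or has lost its advantage. In both cases the state has received a Bellman update.

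With noisy rewards, a state that mixes two actions has a noticeable gradient, even if their true values are tied. Normalization responds with a small stepsize, which protects the third action. The remaining danger is that the ranking of the actions keeps changing, so that the steps cancel and the margin never grows. We show that only $O(T^{3/4})$ of the first $T$ iterations change the ranking, up to a polynomial factor.

\subsection{Proof outline}

\subsubsection*{Step 1: balanced logits emulate value iteration}

\begin{lemma}\label{lem:vi}
Suppose that the run is stable after $t_0$. Let $t_0<t_1<\dots<t_J$ be times and $c_0,\dots,c_J\ge0$ be numbers such that
\begin{align}
&\theta^{(t_j)}(s,a)\ge-c_j/k_s-\lambda&&\text{for all }s,a\text{ and }0\le j\le J,\label{eq:floor}\\
&\ell_{t_j}\ge c_j-\lambda\quad\text{and}\quad c_j\ge c_{j-1}+G&&\text{for }1\le j\le J.\label{eq:clock}
\end{align}
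Then $\|V^\star-V^{(t)}\|_\infty\le\varepsilon$ for all $t\ge t_J$.
\end{lemma}
The coefficient $1/k_s$ in \eqref{eq:floor} is what makes an additive increase of $c_j$ sufficient.

\subsubsection*{Step 2: estimated rewards keep the logits balanced}

In Steps 2--4 we consider normalized PG with the estimates \eqref{eq:est}. Let $L_t=\max_{i\le t}\ell_i$ be the record margin. For an integer $T\ge1$, put
\begin{equation}\label{eq:par}
t_0=\Big\lceil\Big(\frac{400Hm^{3/2}}{\omega\delta}\Big)^8\Big\rceil,\qquad
\rho=\frac{9m^3(T+1)^2}{\sigma\delta},\qquad \lambda=\log(9H^2m\rho^2T).
\end{equation}

\begin{lemma}\label{lem:noise}
With probability at least $1-2\delta/3$, the run is stable after $t_0$ and
\[
\theta^{(t)}(s,a)\ge-L_t/k_s-\lambda\qquad\text{for all }s,a\text{ and all }t\le T.
\]
\end{lemma}

\subsubsection*{Step 3: the ranking rarely changes}

The \emph{ranking} at time $t$ orders the actions of each state by increasing $\hQ^{(t)}(s,\cdot)$. Almost surely there are no ties. Let $N_T$ be the number of $t<T$ for which the rankings at $t$ and $t+1$ differ.

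\begin{lemma}\label{lem:rank}
$\E N_T\le716\,Hm^3(T+1)^{3/4}/\sigma$.
\end{lemma}
A difference of two Q-values can cross zero often only if policy updates keep cancelling the noise. Policy updates only raise Q-values, so their total effect is bounded.

\subsubsection*{Step 4: proof of Theorem~\ref{thm:poly}}

Let $X=mH/(\varepsilon\delta\eta\sigma)$ and $T=\lceil CX^{70}\rceil$, so that $T\ge t_0$ for large $C$. By Lemmas~\ref{lem:noise} and~\ref{lem:rank} and Markov's inequality, with probability at least $1-\delta$ the conclusions of Lemma~\ref{lem:noise} hold and
\[
N_T+1\lesssim Hm^3T^{3/4}/(\sigma\delta).
\]
We work on this event. We claim that $L_T\ge L$, where $L=2t_0+J(G+2)$.

Suppose that $L_T<L$. All logits up to time $T$ are then at least $-(L+\lambda)$. Since they sum to zero at each state, $\|\theta^{(t)}\|_1\le2m(L+\lambda)$ for $t\le T$. Consider a block of consecutive iterations with a common ranking, and define
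\[
\Phi_t=\sum_{s,a}\mathrm{rank}(s,a)\,\theta^{(t)}(s,a),\qquad \mathrm{rank}(s,a)\in\{1,\dots,k_s\}.
\]
Then $|\Phi_t|\le2m^2(L+\lambda)$. By \eqref{eq:grad}, at each iteration of the block and each state there is a half-integer $z_s$ such that $\Delta\theta^{(t)}(s,a)$ is nonnegative for ranks above $z_s$ and nonpositive for ranks below it. The step sums to zero at each state, so
\[
\Phi_{t+1}-\Phi_t=\sum_{s,a}\big(\mathrm{rank}(s,a)-z_s\big)\Delta\theta^{(t)}(s,a)\ge\tfrac12\|\Delta\theta^{(t)}\|_1\ge\eta/2.
\]
Each block therefore has at most $8m^2(L+\lambda)/\eta$ iterations. From \eqref{eq:const} and \eqref{eq:par}, we have $L+\lambda\lesssim t_0\log(XT)$ and $t_0\lesssim H^{16}m^{12}/(\varepsilon\delta)^8$. Hence
\[
T\le(N_T+1)\,\frac{8m^2(L+\lambda)}{\eta}\lesssim X^{17}\,T^{3/4}\log(XT).
\]
This is false when $C$ is large, which proves the claim.

The margin starts at $0$ and changes by at most $2$ per iteration, so $L_{t_0}\le2t_0$. For $1\le j\le J$, let $t_j$ be the first time at which $L_t\ge L_{t_{j-1}}+G$. Then $\ell_{t_j}=L_{t_j}\le L_{t_{j-1}}+G+2$. By the claim, all these times exist and $t_J\le T$. Lemma~\ref{lem:vi} with $c_j=L_{t_j}$ completes the proof.\qed

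\subsubsection*{Step 5: proof of Theorem~\ref{thm:static}}

With a constant stepsize, $\log(1+\eta t)$ takes the place of the record margin. We need to know that few iterations have a small margin.

\begin{lemma}\label{lem:count}
In the setting of Theorem~\ref{thm:static}, put $\Lambda=168H^2m^3k^{2S}/(\sigma\delta)$. With probability at least $1-\delta$,
\[
\#\{t\ge0:\ e^{-\ell_t}>z\}\le\frac{\Lambda}{\eta z}\qquad\text{for all }z>0.
\]
\end{lemma}

On this event, the $i$-th largest value of $e^{-\ell_t}$ is at most $\Lambda/(\eta i)$. Since $\|\Delta\theta^{(t)}\|_\infty\le2\eta H^2\le2/5$, inequality \eqref{eq:grow} gives
\[
y^{(t)}(s,a)\le1+4H^2\eta\sum_{i=1}^t\Big(\frac{\Lambda}{\eta i}\Big)^{1-1/k_s}\le5H^2k\Lambda\,(1+\eta t)^{1/k_s}.
\]
Thus \eqref{eq:floor} holds at any choice of times, with $\lambda=\log(5H^2k\Lambda)$ and $c_j=\log(1+\eta t_j)$.

The run is stable after $t_0=0$ by Lemma~\ref{lem:basic}(ii). Given $t_{j-1}$, let $u=\lceil e^G(1+\eta t_{j-1})/\eta\rceil$. By Lemma~\ref{lem:count}, one of the $u+1$ integers in $[u,2u]$, which we call $t_j$, satisfies
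\[
e^{-\ell_{t_j}}\le\frac{\Lambda}{\eta u}\le\frac{3\Lambda}{1+\eta t_j}.
\]
So \eqref{eq:clock} holds. Moreover, $1+\eta t_j\le3\eta u\le6e^G(1+\eta t_{j-1})$, and hence $\eta t_J\le(6e^G)^J$. The theorem follows from Lemma~\ref{lem:vi} and \eqref{eq:const}.\qed

\subsubsection*{Step 6: proof of Theorem~\ref{thm:lower}}

For the MDP of Section~\ref{sec:mdp} and $0\le h\le n$, define the crossing time and the stepsize accumulated before it:
\[
T_h=\inf\{t:\ V^{(t)}(s_h)>2q\},\qquad U_h=\sum_{t<T_h}\eta_t.
\]

\begin{lemma}\label{lem:blow}
Assume the conditions of Theorem~\ref{thm:lower}. If $1\le h\le n$ and $T_h<\infty$, then $T_{h-1}\le T_h$, $U_{h-1}\ge qM$, and
\[
U_h\ge U_{h-1}\min\big\{\sigma^{-1/2},\,U_{h-1}^{1/4}\big\},\qquad T_{h-1}\ge\tfrac14\log U_{h-1}.
\]
\end{lemma}

The states $s_h$ with $h\ge n/2$, together with their boosters, form at least a $0.24$ fraction of all states. If $t<T_h$ for all these $h$, each such state has error at least $\gamma(0.39-2q)\ge0.38$, and the average error exceeds $0.09$. So an average error of at most $0.08$ forces $t\ge T_h$ for some $h\ge n/2$.

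Apply Lemma~\ref{lem:blow} at levels $1,\dots,h-1$, of which there are at least $n/3$. Each level either adds at least $\frac12\log(1/\sigma)$ to the logarithm of the accumulated stepsize, or multiplies that logarithm by at least $5/4$. One of the two cases occurs at least $n/6$ times, so
\[
\log U_{h-1}\ge\min\Big\{\frac n{12}\log\frac1\sigma,\ (5/4)^{n/6}\Big\}.
\]
Since $\sum_{i<t}\eta_i\ge U_{h-1}$ and $t\ge\frac14\log U_{h-1}$, both conclusions hold for a small enough $c$.\qed

\section{Discussion}\label{sec:disc}

Short steps along the plain softmax gradient solve every tabular MDP in polynomial time, provided that they are normalized and the rewards carry estimation noise. With a constant stepsize, a random perturbation removes one of the two exponentials in the worst case, and no small perturbation removes the other.

Several questions remain. We do not know whether a single perturbation suffices for normalized PG. The missing piece is an analogue of Lemma~\ref{lem:rank}, whose proof needs fresh noise. That proof also needs the estimate to move slowly, so it does not cover independent stochastic gradients. The factor $S$ in the exponent of Theorem~\ref{thm:static} comes from a union bound over policies, and we do not know whether it can be replaced by $\log S$. Finally, the true degree of the polynomial in Theorem~\ref{thm:poly} is open.

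\appendix

\section{Preliminary facts (Lemmas~\ref{lem:mdp}--\ref{lem:vi})}

\subsection{Proof of Lemma~\ref{lem:mdp}}

A trajectory collects at most one buffer reward, and its other rewards are nonpositive with sum at least $-5qn=-0.1$. This gives the range of the Q-values. Playing $a_1$ at all gates and primary states, and the better action at the buffer, earns at least $\gamma^{2n}/2-0.1\ge0.39$ from $s_h$.

No state other than $0$ is visited twice, so $D^{(t)}\le1$ at these states. Boosters contribute $\gamma M/S\ge1/(3n)$ to each gate and primary state. A buffer state is reached only at the start or from $f_1$, so it has $D^{(t)}\le1/S+1/M\le2/M$. Finally, $|\hA^{(t)}|\le1.1+2H\|r_t-r\|_\infty\le2$. The gradient vanishes at state $0$, so \eqref{eq:grad} gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) Since $\sum_a\pi^{(t)}(a|s)\hA^{(t)}(s,a)=0$, each step preserves the sum of the logits of a state. The AM--GM inequality then gives $Z^{(t)}(s)\ge k_s$. The largest logit $\theta_{\max}$ of the state satisfies $0\le k_s\theta_{\max}-(k_s-1)\ell_t$, and $Z^{(t)}(s)\ge e^{\theta_{\max}}$.

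(ii) Fix a state and drop $s$ and $t$ from the notation. Then
\begin{equation}\label{eq:imp}
\sum_a\pi^{(t+1)}(a)\hA(a)=\frac{\sum_a\pi(a)\hA(a)\big(e^{\Delta\theta(a)}-1\big)}{\sum_a\pi(a)e^{\Delta\theta(a)}}.
\end{equation}
Every term of the numerator is nonnegative by \eqref{eq:grad}. Now \eqref{eq:pd} gives the claim for values, and the claim for Q-values follows.

(iii) We have $y^{(t+1)}=y^{(t)}e^{-\Delta\theta^{(t)}}$. Also $y^{(t)}\Delta\theta^{(t)}=\alpha_t\hA^{(t)}$, because $y^{(t)}\pi^{(t)}=1/Z^{(t)}$. So \eqref{eq:y} follows from $0\le e^{-x}-1+x\le x^2$ for $|x|\le1$. It implies the first inequality of \eqref{eq:grow}. The second uses part (i), $D^{(t)}\le H$ and $|\hA^{(t)}|\le2H\|r_t\|_\infty$.\qed

\subsection{Proof of Lemma~\ref{lem:vi}}

We first show that, for $1\le j\le J$ and every state $s$,
\begin{equation}\label{eq:bell}
\hV^{(t_j)}(s)\ge\max_a\hQ^{(t_{j-1})}(s,a)-3\omega.
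\end{equation}
Suppose that some action $a$ has $\hQ^{(t_{j-1})}(s,a)>\hV^{(t_j)}(s)+3\omega$. By stability, every $t\in[t_{j-1},t_j]$ satisfies
\[
\hA^{(t)}(s,a)\ge\hQ^{(t_{j-1})}(s,a)-\hV^{(t_j)}(s)-2\omega>\omega.
\]
So the logit of $a$ does not decrease in this period, and \eqref{eq:floor} gives $\theta^{(t_j)}(s,a)\ge-c_{j-1}/k_s-\lambda$.

By \eqref{eq:clock}, $\ell_{t_j}\ge G-\lambda\ge\log(4kH/\omega)$. Since $|\hQ^{(t_j)}|\le2H$, the leader at $s$ has advantage at most $4Hke^{-\ell_{t_j}}\le\omega$ at time $t_j$. Hence the leader is an action $b\ne a$. Using the zero sum of the logits, and \eqref{eq:floor} for the other $k_s-2$ actions, we get
\begin{align*}
c_j-\lambda\le\theta^{(t_j)}(s,b)-\theta^{(t_j)}(s,a)
&=-2\theta^{(t_j)}(s,a)-\sum_{a'\ne a,b}\theta^{(t_j)}(s,a')\\
&\le c_j-\frac{2}{k_s}(c_j-c_{j-1})+k_s\lambda.
\end{align*}
Thus $c_j-c_{j-1}\le k_s(k_s+1)\lambda/2<G$. This contradiction proves \eqref{eq:bell}.

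Let $\epsilon_j=\max_s[V^\star(s)-\hV^{(t_j)}(s)]$. Taking an optimal action in \eqref{eq:bell} and using $\|r_{t_{j-1}}-r\|_\infty\le\omega$ gives $\epsilon_j\le\gamma\epsilon_{j-1}+4\omega$. Since $\epsilon_0\le3H$, we obtain $\epsilon_J\le\varepsilon/2+4H\omega$. For $t\ge t_J$, stability gives $V^{(t)}\ge\hV^{(t)}-\omega\ge\hV^{(t_J)}-2\omega$. The error at time $t$ is therefore at most $\varepsilon/2+6H\omega=\varepsilon$.\qed

\section{Analysis for estimated rewards (Lemmas~\ref{lem:noise}--\ref{lem:rank})}\label{app:noise}

\subsection{Preliminary facts}

Let $\cF_t$ be generated by $\xi_0,\dots,\xi_t$, and let $\cF_{-1}$ be trivial. The policy $\pi^{(t+1)}$ is $\cF_t$-measurable.

\paragraph{The estimation error.}
Each coordinate of $e_t=r_t-r$ is a centered Gaussian with variance at most $\sigma^2\beta_t$. This follows by induction: $1/\beta_t-1/\beta_{t-1}\le1$ gives $(1-\beta_t)\beta_{t-1}\le\beta_t$, and so $(1-\beta_t)^2\beta_{t-1}+\beta_t^2\le\beta_t$. Therefore
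\begin{equation}\label{eq:err}
\E\|e_t\|_\infty\le\sqrt{m\beta_t},\qquad \E\|r_t\|_\infty\le2\sqrt m.
\end{equation}
Moreover, $r_{t+1}-r_t=\beta_{t+1}(\sigma\xi_{t+1}-e_t)$. Summing this identity and applying Doob's $L^2$ inequality, each coordinate satisfies
\[
\E\sup_t|e_t(s,a)|\le\sigma+\sigma\sum_{t\ge0}\beta_t^{3/2}+2\sigma\Big(\sum_{t\ge1}\beta_t^2\Big)^{1/2}\le13\sigma.
\]
This gives the bound used in Remark~\ref{rem:noise}.

\paragraph{A decomposition.}
Let $F_t$ be a fixed coordinate of $\hV^{(t)}$, $\hQ^{(t)}$, $Hr_t$ or $-Hr_t$. There are at most $4m$ such sequences. Each has the form $F_t=\langle w_t,r_t\rangle$, where $w_t$ depends only on $\pi^{(t)}$ and $\|w_t\|_1\le H$. Hence
\begin{equation}\label{eq:dec}
F_{t+1}-F_t=\underbrace{\langle w_{t+1}-w_t,r_t\rangle}_{I_t}
\ \underbrace{-\ \beta_{t+1}\langle w_{t+1},e_t\rangle}_{B_t}
\ +\ \underbrace{\sigma\beta_{t+1}\langle w_{t+1},\xi_{t+1}\rangle}_{\zeta_{t+1}}.
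\end{equation}
The terms $I_t$ and $B_t$ are $\cF_t$-measurable, and $I_t\ge0$ by Lemma~\ref{lem:basic}(ii). By \eqref{eq:err}, $\E|B_t|\le H\sqrt m\,(t+1)^{-9/8}$. The terms $\zeta_{t+1}$ are martingale differences with variance at most $H^2\beta_{t+1}^2$.

\paragraph{Noise reaches every difference of Q-values.}
Fix a state $s$ and actions $a\ne b$, and write
\[
X_t=\hQ^{(t)}(s,a)-\hQ^{(t)}(s,b)=\langle w_t-w_t',r_t\rangle.
\]
Let $\mathbf 1_{s,a}$ be the indicator vector of $(s,a)$, and let $\widetilde P$ be the transition matrix of $\pi^{(t)}$ on state-action pairs. The reward vector $r'=(I-\gamma\widetilde P)\mathbf 1_{s,a}$ has entries in $[-1,1]$, and its Q-function under $\pi^{(t)}$ is $\mathbf 1_{s,a}$. So $\langle w_t-w_t',r'\rangle=1$, which implies $\|w_t-w_t'\|_2\ge1/\sqrt m$. Consequently,
\begin{equation}\label{eq:var}
\text{given }\cF_{t-1},\ X_t\text{ is Gaussian with standard deviation at least }\sigma\beta_t/\sqrt m.
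\end{equation}
In particular, almost surely there are no ties and $g^{(t)}\ne0$, so normalized PG is well defined.

\subsection{Proof of Lemma~\ref{lem:noise}}

\paragraph{Stability.}
By \eqref{eq:dec}, the inequality $I_t\ge0$, and Doob's inequality,
\[
\E\sup_{t_0\le t\le t'}(F_t-F_{t'})\le\sum_{t\ge t_0}\E|B_t|+4H\Big(\sum_{t>t_0}\beta_t^2\Big)^{1/2}\le14H\sqrt m\,t_0^{-1/8}.
\]
Also $H\,\E\|e_{t_0}\|_\infty\le H\sqrt m\,t_0^{-1/8}$. By Markov's inequality, these suprema and $H\|e_{t_0}\|_\infty$ are all at most $\omega/2$, except with probability
\[
\frac{2(56m+1)H\sqrt m}{\omega\,t_0^{1/8}}\le\frac\delta3.
\]
On this event \eqref{eq:stable} holds. Its first inequality comes from the sequences $\pm Hr_t$.

\paragraph{Balance.}
There are at most $m^2$ pairs of actions that share a state. By \eqref{eq:err}, \eqref{eq:var} and a union bound, for all $t\le T$ and all such pairs we have
\[
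\|r_t\|_\infty\le\rho\qquad\text{and}\qquad|X_t|\ge1/\rho,
\]
except with probability
\[
(T+1)\Big(\frac{2\sqrt m}{\rho}+\frac{m^{5/2}}{\rho\sigma\beta_T}\Big)\le\frac\delta3.
\]
On this event, one of the top two actions of a critical state has $|\hA^{(t)}|\ge1/(2\rho)$. Its probability is at least $e^{-\ell_t}/k$, and $D^{(t)}\ge1/S$. Hence $\|g^{(t)}\|_2\ge e^{-\ell_t}/(2m\rho)$, and $\eta_t\le2m\rho\,e^{\ell_t}$. Substituting into \eqref{eq:grow} gives
\[
y^{(t+1)}(s,a)-y^{(t)}(s,a)\le8H^2m\rho^2e^{\ell_t/k_s}.
\]
Summing over time yields $y^{(t)}(s,a)\le9H^2m\rho^2Te^{L_t/k_s}$ for $t\le T$. Taking logarithms finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:rank}}

The ranking changes only if one of the differences $X_t$ changes sign. Fix one difference, and put $v=\sigma\beta_T/\sqrt m$. Apply \eqref{eq:dec} to its two Q-values and write, for $t<T$,
\[
X_{t+1}=Y_t+\chi_t,\qquad Y_t=X_t+R_t,\qquad R_t=I_t-I_t'+B_t-B_t'.
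\]
Here $Y_t$ is $\cF_t$-measurable. Given $\cF_t$, the variable $\chi_t$ is a centered Gaussian with standard deviation at least $v$, by \eqref{eq:var}.

\paragraph{The total drift is bounded.}
We have $\E|F_t|\le2H\sqrt m$ and $\sum_t\E|B_t|\le9H\sqrt m$. Taking expectations in \eqref{eq:dec} and summing gives $\sum_{t<T}\E I_t\le13H\sqrt m$. Since $I_t$ and $I_t'$ are nonnegative,
\begin{equation}\label{eq:tv}
\sum_{t<T}\E|R_t|\le44H\sqrt m,\qquad \E|X_T|\le4H\sqrt m.
\end{equation}

\paragraph{Sign changes raise a convex potential.}
Let $\varphi(x)=|x-v|+|x+v|$. For a symmetric variable $\chi$ and a constant $x$, we have $\E|x+\chi|-|x|=\E(|\chi|-|x|)_+$. Therefore
\[
K_t:=\E\big[\varphi(X_{t+1})\mid\cF_t\big]-\varphi(Y_t)\ge\E\Big[\big(|\chi_t|-\big||Y_t|-v\big|\big)_+\Bigm|\cF_t\Big]\ge0.
\]
We claim that
\begin{equation}\label{eq:cross}
\PP(X_tX_{t+1}<0\mid\cF_t)\le\frac{|R_t|+7K_t}{v}.
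\end{equation}
There are three cases.
\begin{itemize}
\item If $|R_t|>v$, the right side exceeds $1$.
\item If $|Y_t|\le v$, then $K_t\ge v\,\E(|\mathsf g|-1)_+\ge v/7$, where $\mathsf g$ is standard Gaussian. Again the right side is at least $1$.
\item If $|R_t|\le v<|Y_t|$, then $X_t$ has the sign of $Y_t$, so a sign change requires $|\chi_t|\ge|Y_t|$. In this case $K_t\ge v\,\PP(|\chi_t|\ge|Y_t|\mid\cF_t)$.
\end{itemize}

\paragraph{Summing over time.}
The function $\varphi$ is $2$-Lipschitz and satisfies $2v\le\varphi(x)\le2v+2|x|$. Hence
\[
\sum_{t<T}\E K_t\le2\,\E|X_T|+2\sum_{t<T}\E|R_t|.
\]
By \eqref{eq:tv} and \eqref{eq:cross}, the expected number of sign changes is at most
\[
\frac{(15\cdot44+14\cdot4)H\sqrt m}{v}=\frac{716\,Hm\,(T+1)^{3/4}}{\sigma}.
\]
Summing over at most $m^2$ pairs proves the lemma.\qed

\section{Analysis for a single perturbation (Lemma~\ref{lem:count})}

\paragraph{Deterministic policies have no near-ties.}
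Let $\bar\pi$ be a deterministic policy and let $a\ne\bar\pi(s)$. Then $A^{\bar\pi}(s,a)-r(s,a)$ does not depend on $r(s,a)$. So $\PP(|A^{\bar\pi}(s,a)|<\tau)\le2\tau/\sigma$. Take $\tau=\sigma\delta/(2mk^S)$. By a union bound, with probability at least $1-\delta$ all these advantages have absolute value at least $\tau$. We work on this event.

\paragraph{A small gradient forces a large margin.}
Let $\kappa_t=\max_{s,a}\pi^{(t)}(a|s)|A^{(t)}(s,a)|\le2H$, and let $\bar\pi_t$ be the policy that plays the leaders. Leaders have probability at least $1/k$, so their advantages are at most $k\kappa_t$ in absolute value. By \eqref{eq:pd},
\begin{equation}\label{eq:near}
\|V^{\bar\pi_t}-V^{(t)}\|_\infty\le Hk\kappa_t.
\end{equation}
For the runner-up $a$ at a critical state $s$, it follows that
\begin{equation}\label{eq:kappa}
\tau\le|A^{\bar\pi_t}(s,a)|\le|A^{(t)}(s,a)|+2Hk\kappa_t\le ke^{\ell_t}\kappa_t+2Hk\kappa_t\le3Hke^{\ell_t}\kappa_t.
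\end{equation}

\paragraph{Few iterations have a large gradient.}
Let $\mathcal V_t=\frac1S\sum_sV^{(t)}(s)$. Since $\|\Delta\theta^{(t)}\|_\infty\le2/5$, the quantity \eqref{eq:imp} is at least $e^{-4/5}\eta\kappa_t^2/S$ at a state attaining $\kappa_t$. It is nonnegative at all other states. So \eqref{eq:pd} gives
\[
\mathcal V_{t+1}-\mathcal V_t\ge\frac{\eta\kappa_t^2}{3S^2}.
\]
Fix $0<x<2H$ and consider the iterations with $x<\kappa_t\le2x$. By \eqref{eq:near}, their values $\mathcal V_t$ lie in at most $k^S$ intervals of length $4Hkx$, one for each deterministic policy. Any two of these values differ by at least $\eta x^2/(3S^2)$. The number of these iterations is therefore at most
\[
k^S\Big(1+\frac{12HkS^2}{\eta x}\Big)\le\frac{14HS^2k^{S+1}}{\eta x}.
\]
Summing over $x,2x,4x,\dots$ shows that $\#\{t:\kappa_t>x\}\le28HS^2k^{S+1}/(\eta x)$ for every $x>0$. By \eqref{eq:kappa}, $e^{-\ell_t}>z$ implies $\kappa_t>\tau z/(3Hk)$. Substituting this value of $x$ gives the bound $\Lambda/(\eta z)$.\qed

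\section{Analysis for the hard MDP (Lemma~\ref{lem:blow})}

Throughout this section $H$ is sufficiently large. At a buffer state, let $\theta$ be the logit of the better action. The value of the state is $\frac12\tanh\theta$, and $|\theta|\le(4/M)\sum_{i<t}\eta_i$ at time $t$ by Lemma~\ref{lem:mdp}. Hence $U_0\ge qM$ whenever $T_0<\infty$.

Now fix $h\ge1$ with $T_h<\infty$, and put $\phi_t=V^{(t)}(f_h)$. The three Q-values at $s_h$ are
\begin{equation}\label{eq:Q}
Q_0=0,\qquad Q_1=\gamma\phi_t-q,\qquad Q_2=q\gamma\phi_t.
\end{equation}
For $t<T_{h-1}$ we have $-1\le Q^{(t)}(f_h,a_1)\le-2q$, and so
\begin{equation}\label{eq:gate}
-\pi^{(t)}(a_1|f_h)\le\phi_t\le0.
\end{equation}
Thus $V^{(t)}(s_h)\le0$ for these $t$, which shows that $T_{h-1}\le T_h$. By induction on $h$, we may assume that $U:=U_{h-1}\ge qM=n^{99}/50$.

Write $y_j^{(t)}$, $A_j^{(t)}$, $Z^{(t)}$ and $\alpha_t$ for the quantities at $s_h$, where $j$ refers to action $a_j$. Lemma~\ref{lem:basic}(i) gives $y_0^{(t)}y_1^{(t)}y_2^{(t)}=1$. Define
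\[
W_t=\sum_{i<t}\alpha_i,\qquad W=W_{T_{h-1}},\qquad \nu=2H\sigma.
\]
Replacing $r$ by $r_t$ changes each advantage, and each difference of two Q-values, by at most $\nu$.

\paragraph{Step 1: an invariant.}
We have $\nu\le q^2/8$ and $H^{-2}\le q^2/25$. So \eqref{eq:y} gives
\begin{equation}\label{eq:lin}
\big|y_j^{(t+1)}-y_j^{(t)}+\alpha_tA_j^{(t)}\big|\le\alpha_t(\nu+2H^{-2})\le\alpha_tq^2/4.
\end{equation}
By \eqref{eq:Q}, $A_2^{(t)}-qA_1^{(t)}-(1-q)A_0^{(t)}=q^2$, whatever the value of $\phi_t$. The combination $qy_1+(1-q)y_0-y_2$ therefore starts at $0$ and grows by at least $\alpha_tq^2/2$ in iteration $t$. Hence
\begin{equation}\label{eq:inv}
qy_1^{(t)}+y_0^{(t)}\ge q^2W_t/2\qquad\text{for all }t.
\end{equation}

\paragraph{Step 2: the optimal action is suppressed before $T_{h-1}$.}
For $t<T_{h-1}$, equations \eqref{eq:Q} and \eqref{eq:gate} give $Q_1\le\min\{Q_0,Q_2\}-q$. If $y_1^{(t)}\ge1$, then $\pi^{(t)}(a_1|s_h)\le1/3$, so $A_1^{(t)}\le-2q/3$. By \eqref{eq:lin}, $y_1$ then grows by at least $\alpha_tq/2$. Induction and \eqref{eq:grow} give
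\begin{equation}\label{eq:y1}
1+qW_t/2\le y_1^{(t)}\le1+4W_t\qquad\text{for }t\le T_{h-1}.
\end{equation}

\paragraph{Step 3: the near-tie makes $W$ large.}
For $t<T_{h-1}$, we have $\hQ^{(t)}(f_h,a_1)-\hQ^{(t)}(f_h,a_0)\le-q$. So the logit of $a_1$ at the gate does not increase, and $\pi^{(t)}(a_0|f_h)\ge1/2$. By \eqref{eq:grad}, \eqref{eq:gate} and Lemma~\ref{lem:mdp},
\[
-\Delta\theta^{(t)}(f_h,a_1)\ge\frac{q}{6n}\,\eta_t|\phi_t|.
\]
On the other hand, \eqref{eq:grow} gives $y^{(T_{h-1})}(f_h,a_1)\le1+4U$. Therefore
\[
\sum_{t<T_{h-1}}\eta_t|\phi_t|\le300n^2\log(1+4U).
\]
In the same period, actions $a_0$ and $a_2$ of $s_h$ satisfy $-\hA^{(t)}\le|\phi_t|+\nu$. Using \eqref{eq:grow} and $\alpha_t\le\eta_t$, we obtain
\[
\max\big\{y_0^{(t)},y_2^{(t)}\big\}\le B:=1+2\nu W+600n^2\log(1+4U).
\]
It follows that $Z^{(t)}=y_1^{(t)}\big(y_0^{(t)}+y_2^{(t)}\big)+1/y_1^{(t)}\le3B(1+4W)$. Since $\eta_t\le3n\alpha_tZ^{(t)}$, summing over $t<T_{h-1}$ gives
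\[
U\le9nBW(1+4W).
\]
As $U\ge n^{99}/50$, this forces $W\ge1$. It then reads $U\lesssim n^2\sigma W^3+n^3W^2\log U$, so
\begin{equation}\label{eq:W}
W^3\gtrsim\min\Big\{\frac{U}{n^2\sigma},\ \Big(\frac{U}{n^3\log U}\Big)^{3/2}\Big\}\ge U\min\Big\{\frac1{n^2\sigma},\ U^{1/3}\Big\}.
\end{equation}
In particular $W\gtrsim U^{1/3}$, which gives $qW/2\ge U^{1/4}$ and $qW/8\ge1/q$. Logits move by at most $1$ per iteration, so \eqref{eq:y1} yields $T_{h-1}\ge\frac14\log U$.

\paragraph{Step 4: recovery is slow.}
At time $T_h$, equation \eqref{eq:Q} gives $2q<\frac12\pi^{(T_h)}(a_1|s_h)+\frac q2$. Hence $y_1^{(T_h)}<1/q\le qW/8$, while $y_1^{(T_{h-1})}>qW/2$ by \eqref{eq:y1}.

Let $t''$ be the first time after $T_{h-1}$ with $y_1<qW/8$. Let $t'\ge T_{h-1}$ be the last time before $t''$ with $y_1>qW/4$. The step-length condition gives $y_1^{(t'+1)}\ge qW/5$. By \eqref{eq:y}, $y_1$ decreases by at most $2\alpha_t$ in iteration $t$. Hence
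\[
\sum_{t'<t<t''}\alpha_t\ge\frac{3qW}{80}.
\]
For these $t$ we have $qW/8\le y_1^{(t)}\le qW/4$, so \eqref{eq:inv} gives $y_0^{(t)}\ge q^2W/4$. Consequently $Z^{(t)}\ge1/y_2^{(t)}=y_0^{(t)}y_1^{(t)}\ge q^3W^2/32$. Since $\eta_t\ge\alpha_tZ^{(t)}$, inequality \eqref{eq:W} gives
\[
U_h\ge\frac{q^4W^3}{900}\gtrsim U\min\Big\{\frac1{n^6\sigma},\ \frac{U^{1/3}}{n^4}\Big\}.
\]
Finally, $\sigma\le H^{-13}$ and $U\ge n^{99}/50$, so both $\sigma^{-1/2}/n^6$ and $U^{1/12}/n^4$ exceed any fixed constant once $H$ is large. Therefore $U_h\ge U\min\{\sigma^{-1/2},U^{1/4}\}$.\qed

\end{document}
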